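# Under Relative Gradient Errors, Methods Built from Recent Gradients Beat Steepest Descent by at Most a Constant Factor

Claude

*Autonomous unpublished manuscript*

Several sufficient descent methods form their search direction from two successive gradients. We study all methods whose step is a linear combination of the last $m$ gradients, when each gradient may carry an adversarial relative error of size at most $\eta\in(0,1)$. The coefficients may have any sign and size and may be chosen with complete knowledge of the objective. For every condition number $\kappa\ge C_\eta m^2$, we construct one convex quadratic and one error rule for which every such method needs at least $\kappa\ln(1/(2\varepsilon))/(C_\eta m)$ iterations to reduce the gradient norm by the factor $\varepsilon$. The constant $C_\eta$ depends only on $\eta$ and is exponential in a power of $1/\eta$. Hence, for fixed $m$ and $\eta$ and for $\varepsilon\le1/\kappa$, steepest descent is optimal in this class up to a constant factor. For predetermined coefficients and general smooth convex functions, we also prove lower bounds with the silver exponent and polynomial dependence on $\eta$.

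## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is convex and its gradient is $1$-Lipschitz. If $f$ is also $1/\kappa$-strongly convex, we call $\kappa$ its condition number. We write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and $\|\cdot\|$ is the Euclidean norm. A line search method takes the steps $x_{k+1}=x_k+\alpha_kd_k$. Conjugate gradient methods form $d_k$ from $g_k$ and $d_{k-1}$, so every past gradient can contribute to the current step.

In [1], Zhang et al. used $g_{k-1}$ in place of $d_{k-1}$. In [2], Qian and Cui followed this idea with the direction

$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}\,g_{k-1}-\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,y_{k-1}. \tag{2}$$

They proved sufficient descent and global convergence, reported favorable comparisons with two conjugate gradient methods, and proposed a search for better formulas. This raises the question of how fast any method can be if it remembers a few gradients instead of a direction. We therefore consider all iterations

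$$x_{k+1}=x_k-\sum_{j=\max\{0,k-m+1\}}^{k}h_{kj}\,\tilde g_j,\qquad h_{kj}\in R, \tag{3}$$

where $\tilde g_j$ is the gradient as supplied to the method. The case $m=2$ contains the methods of [1, 2] with any line search. The case $m=1$ contains every step size rule for the gradient method, including that of Barzilai and Borwein [3]. Conjugate gradient methods restarted every $m$ steps also have the form (3).

With exact gradients, even $m=1$ permits acceleration. In [4], Young obtained the complexity $O(\sqrt\kappa\ln(1/\varepsilon))$ on quadratics by Chebyshev step sizes. In [5], Altschuler and Parrilo obtained the error $O(N^{-p})$ after $N$ steps on convex functions, where $p=\log_2(1+\sqrt2)$ is the silver exponent. Ye and Liu [6] showed that $p$ is optimal for predetermined nonnegative step sizes, and Jeong and Hong [7] proved sharp bounds for predetermined real step sizes. Recently, Divilkovskiy [8] exceeded $p$ by adaptive step sizes.

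Sufficient descent is stable under small relative changes of the direction. It is natural to ask whether acceleration is equally stable. We assume only that

$$\|\tilde g_k-g_k\|\le\eta\|g_k\|,\qquad 0<\eta<1. \tag{4}$$

Under (4), steepest descent keeps the complexity $O(\kappa\ln(1/\varepsilon))$ for the objective error [9, 10]. Vasin et al. [11] showed that an accelerated method keeps its rate if $\eta$ decreases with $1/\kappa$. Vernimmen and Glineur [12] found, by computer-aided analysis, that known long-step methods are sensitive to such errors. Knyazev and Lashuk [13] showed that conjugate gradients can be as slow as steepest descent under variable preconditioning, but their preconditioners may vary by an amount that grows with $\kappa$. To our knowledge, no lower bound of order $\kappa$ was known for the whole class (3) at a small fixed $\eta$, even for $m=1$.

In this paper, we prove such a bound. For $\kappa\ge C_\eta m^2$, there are a convex quadratic with condition number $\kappa$, a starting point, and a rule for the errors in (4) such that every sequence (3) satisfies

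$$\|g_k\|\ge\frac12\exp\Big(-\frac{C_\eta mk}{\kappa}\Big)\|g_0\|,\qquad k\ge0. \tag{5}$$

Nothing is assumed about how the coefficients are computed, and $f(x_k)$ need not decrease. Thus, for fixed $m$ and $\eta$, no direction formula and no line search within (3) improves the order of steepest descent. For predetermined coefficients, we also extend the bounds of [7] to (3) under (4). The errors are adversarial throughout: $\tilde g_k$ may depend on $x_0,\ldots,x_k$.

The proof uses two known ideas. The first is the Chebyshev polynomial argument behind lower bounds for the gradient norm [14]. The second is that a quadratic with geometrically spaced eigenvalues has a long gradient path [15]. We use the first to reduce $m$ gradients to one. We use the second to amplify the disturbance left by a long step until it cancels the progress of that step.

Section 2 presents the oracle that produces the errors. Section 3 proves (5). Section 4 treats predetermined coefficients, and Section 5 gives conclusions.

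## 2. New Oracle

Fix $m\ge1$ and $\eta\in(0,1)$, and put

$$\delta=\frac\eta4,\qquad K=\frac{36m^2}{\delta^2},\qquad \nu_i=\sin^2\frac{i\pi}{6m}\quad(0\le i\le3m). \tag{6}$$

Note that $1/(9m^2)\le\nu_1<\cdots<\nu_{3m}=1$.

**Lemma 1.** *There is a unit vector $(\omega_1,\ldots,\omega_{3m})$ such that every real polynomial $P$ of degree less than $3m$ satisfies*

$$|P(0)|\le18m^2\Big(\sum_{i=1}^{3m}\omega_i^2\nu_i^2P(\nu_i)^2\Big)^{1/2}. \tag{7}$$

*Proof.* Let $c_i$ be the derivative at $0$ of the $i$th Lagrange basis polynomial for the nodes $\nu_0,\ldots,\nu_{3m}$. For $i\ge1$,

$$c_i=\frac1{\nu_i}\prod_{l\ne0,i}\frac{\nu_l}{\nu_l-\nu_i},$$

which has the sign $(-1)^{i-1}$. Moreover, $\sum_{i\ge1}c_i=-c_0=\sum_{i\ge1}1/\nu_i>0$.

If $\deg Q\le3m$ and $Q(0)=0$, then $Q'(0)=\sum_{i\ge1}c_iQ(\nu_i)$. Take $Q(\lambda)=1-T_{3m}(1-2\lambda)$, where $T_{3m}$ is the Chebyshev polynomial. Since $Q'(0)=18m^2$ and $Q(\nu_i)=1-(-1)^i$, the positive $c_i$ add up to $9m^2$. Hence $S=\sum_{i\ge1}|c_i|\le18m^2$.

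Now set $\omega_i=(|c_i|/S)^{1/2}$, take $Q(\lambda)=\lambda P(\lambda)$, and apply the Cauchy–Schwarz inequality. □

We shall reduce (3) to the following process, in which the method chooses only one number per round.

**Definition 2.** Let $\varphi$ be convex with $1$-Lipschitz gradient. In round $b=0,1,\ldots$ of the *reduced process*, a *strategy* that knows the real numbers $s_0,\ldots,s_{b-2}$ plays a vector $v_b$. Starting from $z_1=z_0$ and $\Delta_0=\Delta_1=0$, we set

$$z_{b+2}=z_{b+1}-s_bv_b,\qquad \Delta_{b+2}=|s_b|\,\|v_b\|. \tag{8}$$

Round $b$ is *admissible* if

$$\|v_b-\nabla\varphi(z_b)\|\le\delta\|\nabla\varphi(z_b)\|+\Delta_b. \tag{9}$$

We use two settings.

(a) The function $\varphi$ is arbitrary, and all its coordinates are called *open*.

(b) The function $\varphi$ is a positive definite quadratic form, and every eigenvalue of its Hessian has multiplicity $m+3$. The strategy keeps a list of *open* coordinates. Each has a *curvature*, which is one of these eigenvalues, and at most three open coordinates share a curvature. Initially one coordinate is open, and $z_0$ is the corresponding unit eigenvector. At the start of a round, the strategy may close coordinates permanently and open new ones. A new coordinate has value $0$, and entry $0$ in all vectors played earlier. The vectors $z_b$, $v_b$, and $\nabla\varphi(z_b)$ refer only to the open coordinates. Each entry of $\nabla\varphi(z_b)$ is the curvature times the value.

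Let $B$ be diagonal with entries $\nu_1,\ldots,\nu_{3m}$, each repeated $m+3$ times. Define

$$f(x',x'')=\frac{\varphi(x')}{K}+\frac12x''^TBx'',\qquad x_0=(z_0,0). \tag{10}$$

Divide the iteration indices into the blocks $I_b=\{bm,\ldots,(b+1)m-1\}$. With $h_{lj}=0$ for $l\ge j+m$, put

$$t_{b,k}=\sum_{j\in I_b}\ \sum_{l=j}^{k-1}h_{lj},\qquad s_b=\frac{t_{b,(b+2)m}}{K}. \tag{11}$$

Then $t_{b,k}=Ks_b$ for all $k\ge(b+2)m$. If the coefficients of a step are not specified, we take its representation (3) of least norm. Thus $s_{b-2}$ is known once $x_{bm}$ is known.

**Algorithm 3 (the oracle).** For $b=0,1,\ldots$, proceed as follows when $x_{bm}$ is presented.

*Step 1.* Let the strategy close and open coordinates and play $v_b$. Let $V_b$ be the span of $x_{bm}$ and the vectors $\tilde g_j$ with $j\ge0$ and $bm-m<j<bm$.

*Step 2.* In setting (b), represent each new coordinate by a unit eigenvector of $\nabla^2\varphi$ with the required eigenvalue, orthogonal to $V_b$ and to the other open coordinates. In either setting, let $\Pi_b$ be the orthogonal projection onto the open coordinates.

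*Step 3.* For $1\le i\le3m$, choose a unit eigenvector $u_{b,i}$ of $B$ for $\nu_i$, orthogonal to $V_b$ and to $u_{b-1,i}$ and $u_{b-2,i}$ when these exist.

*Step 4.* For every $k\in I_b$, return

$$\tilde g_k=(I-\Pi_b)g_k+\frac1K\Big(v_b+\delta\|v_b\|\sum_{i=1}^{3m}\omega_iu_{b,i}\Big). \tag{12}$$

Each choice in Steps 2 and 3 imposes at most $m+2$ linear conditions in an eigenspace of dimension $m+3$, so it is possible.

**Theorem 4.** *Let $\{x_k\}$ satisfy (3), with $\tilde g_k$ given by Algorithm 3. If round $b$ is admissible, then every $k\in I_b$ satisfies (4) and*

$$2K\|g_k\|\ge\|\nabla\varphi(z_b)\|+\Delta_b. \tag{13}$$

*Proof.* Put $G=K\|g_k\|$, and let $c\in\{b-2,b-1,b\}$ with $c\ge0$. For $cm\le j<(c+3)m$, Step 3 and (12) give

$$u_{c,i}^T\tilde g_j=\nu_i\,u_{c,i}^Tx_j+\frac{\delta\|v_c\|}{K}\,\omega_i\,\mathbf 1_{\{j\in I_c\}}.$$

Since $u_{c,i}$ is orthogonal to $V_c$, induction yields

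$$u_{c,i}^Tx_k=\frac{\delta\|v_c\|}{K}\,\omega_iP_k(\nu_i),$$

where $P_{cm}=0$ and

$$P_{l+1}(\lambda)=P_l(\lambda)-\sum_{j=cm}^{l}h_{lj}\big(\lambda P_j(\lambda)+\mathbf 1_{\{j\in I_c\}}\big).$$

We have $\deg P_k<3m$ and $P_k(0)=-t_{c,k}$. Also, $\|g_k\|^2\ge\sum_i\nu_i^2(u_{c,i}^Tx_k)^2$. By Lemma 1 and (6),

$$\frac{|t_{c,k}|\,\|v_c\|}{K}\le\frac{18m^2}{\delta}\|g_k\|=\frac\delta2G. \tag{14}$$

The case $c=b-2$ gives $\Delta_b\le\delta G/2$.

By (3), (12), and Step 2,

$$\Pi_bx_k=z_b-\frac{t_{b-1,k}v_{b-1}+t_{b,k}v_b}{K},$$

where $v_{b-1}$ is restricted to the coordinates still open, and its term is absent for $b=0$. Hence $\|\Pi_bx_k-z_b\|\le\delta G$ by (14). In both settings, $K\Pi_bg_k=\nabla\varphi(\Pi_bx_k)$. Therefore

$$\|\nabla\varphi(z_b)-K\Pi_bg_k\|\le\delta G,\qquad \|\nabla\varphi(z_b)\|\le(1+\delta)G.$$

Together with the bound on $\Delta_b$, this proves (13). From (9) we now get

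$$\|v_b-K\Pi_bg_k\|\le\Big(\delta(1+\delta)+\frac\delta2+\delta\Big)G\le3\delta G,$$

and so $\|v_b\|\le2G$. The two error terms in (12) are orthogonal. Thus $K\|\tilde g_k-g_k\|\le\sqrt{13}\,\delta G\le\eta G$, which is (4). □

## 3. Complexity Analysis

We now construct a strategy in setting (b). Put

$$\begin{gathered}
\tau=\frac{\delta}{20},\qquad J=\Big\lceil\frac{64}{\tau^2}\Big\rceil,\qquad \gamma=\frac{\tau}{\sqrt J},\\
\Lambda=\Big\lceil\log_2\frac{8}{\tau^2\gamma}\Big\rceil,\qquad M=J\Lambda+1,\qquad C_1=\frac{8}{\tau^{M+2}\gamma}.
\end{gathered} \tag{15}$$

Then $\tau<1/80$ and $\gamma J\ge8$. Let $0<\mu\le1/(4C_1)$. The eigenvalues of $\nabla^2\varphi$ are $\mu$ and the integer powers of $\tau$ in $(\mu,1]$.

The initial coordinate $e_0$ has curvature $\mu$ and is never closed. Its value in round $b$ is $X_b$, or simply $X$, and $X_0=1$. The strategy aims to keep $|X|$ large.

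In every round $b$, the strategy opens a *marker* of curvature $1$. Its entry in $v_b$ is $\tau$ times the entry of $e_0$, and its entry in $v_{b+1}$ is zero. By (8), its value is zero in rounds $b$ and $b+1$, and is $\tau(X_{b+2}-X_{b+1})$ in round $b+2$. It is closed at the start of round $b+2$ unless it is explicitly kept. The formulas below omit the entry of the new marker.

A large change of $X$ thus leaves a displacement in a marker. The strategy passes this displacement through coordinates of decreasing curvature, and its guaranteed size doubles after every $J$ of them. Either $X$ is restored, or the method spends enough rounds to account for the loss.

**Algorithm 5 (the strategy).** Round $0$ is *ordinary*.

*Step 1 (ordinary round $b$).* Keep open only $e_0$ and the markers of rounds $b-1$ and $b$. Play $v_b=\mu X_be_0$ and set $X^*=|X_b|$. If $|X_{b+1}-X_b|\le C_1\mu X^*$, then round $b+1$ is ordinary. Otherwise go to Step 2.

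*Step 2 (pause).* In round $b+1$, keep the marker of round $b-1$ and play $v_{b+1}=0$.

*Step 3 (preparation).* At the start of round $b+2$, set

$$D=\max\{|X_{b+1}-X_b|,\ |X_{b+2}-X_{b+1}|\},\qquad \rho=\min\{D/X^*,1\}.$$

Of the markers of rounds $b-1$ and $b$, keep one whose value has modulus $\tau D$. Call it $e_*$, and denote its current value by $r$. Reverse $e_*$ and $e_0$ if necessary, so that $r=\tau D$ and $X\ge0$ at this moment.

Let $\lambda_M$ be the smallest integer power of $\tau$ that is at least $\mu/(\tau^2\gamma\rho)$. Open $e_1,\ldots,e_M$ with curvatures $\lambda_l=\tau^{l-M}\lambda_M$. Let $\xi_l$ denote the current value of $e_l$, increased by $\gamma r$ if $l\le J$. Set $j=1$ and go to Step 4.

*Step 4 (test).* If $X\ge X^*$, the current round is ordinary. Otherwise start *stage $j$* in the current round, with $a_j=\xi_j$, and go to Step 5.

*Step 5 (rounds of stage $j$).* Let $\xi$ and $\xi^-$ be the values of $\xi_j$ in the current and preceding rounds. The vector played is

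$$v=r\Big(e_*-\gamma\sum_{l=j}^{J}e_l\Big)+\sigma\lambda_j\xi\Big(e_j-\tau e_0-\gamma\sum_{l=j+1}^{\min\{j+J,M\}}e_l\Big), \tag{16}$$

where empty sums vanish. In each round, use the first of these rules that applies.

(i) If $\xi>\frac34a_j$, take $\sigma=1$.

(ii) If the preceding round had $\sigma=0$, the stage is *completed*. Close $e_j$, increase $j$ by one, and go to Step 4 in the same round.

(iii) If $\xi^--\xi\ge2\lambda_ja_j$, take $\sigma=0$.

(iv) If $\xi\ge\frac12a_j$, take $\sigma=1$.

(v) Otherwise the stage is *abandoned*, and the current round is ordinary.

**Lemma 6.** *Let $s_0,s_1,\ldots$ be arbitrary real numbers. Then stage $M+1$ never starts. At the start of stage $j$,*

$$\begin{gathered}
\max\{0,X^*-2D\}\le X<X^*,\qquad a_j=\xi_j\ge\xi_{j+1}\ge\cdots\ge\xi_M\ge0,\\
a_j\ge2^{\lfloor(j-1)/J\rfloor}\tau\gamma D,
\end{gathered} \tag{17}$$

*and*

$$\mu<\lambda_j\le\frac18,\qquad \mu X^*\le\tau\lambda_ja_j. \tag{18}$$

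*Moreover, every ordinary round $b$ satisfies*

$$|X_b|\ge\exp(-4\Lambda C_1\mu b). \tag{19}$$

*Proof.* We argue by induction over the ordinary rounds, so we may assume $X^*>0$.

After Step 3, we have $\xi_l=\tau\gamma D$ for $l\le J$ and $\xi_l=0$ for $l>J$. Thus (17) holds for $j=1$.

A move along the first term of (16) changes neither $X$ nor any $\xi_l$ with $l\ge j$. The round before a stage is a pause or has $\sigma=0$, so its delayed move in (8) does not change these quantities either. Consequently, throughout stage $j$,

$$X=X^{\rm start}+\tau(a_j-\xi),\qquad \xi_l=\xi_l^{\rm start}+\gamma(a_j-\xi)\quad(j<l\le\min\{j+J,M\}), \tag{20}$$

and the later $\xi_l$ are constant.

On completion, $a_j-\xi\ge a_j/4$. Hence $X$ has increased, and the remaining $\xi_l$ have not decreased and are still ordered. For $j>J$, it follows that

$$a_j\ge\frac\gamma4\sum_{i=j-J}^{j-1}a_i\ge2\min_{j-J\le i<j}a_i.$$

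This proves (17). Completing stage $M$ raises $X$ by at least $\tau a_M/4\ge2^\Lambda\tau^2\gamma D/4\ge2D$. Then $X\ge X^*$, so no further stage starts.

Step 2 is reached only if $D>C_1\mu X^*$, and therefore $\rho\ge C_1\mu$. The choice of $\lambda_M$ gives

$$\lambda_1\le\frac{\mu}{\tau^{M+2}\gamma\rho}=\frac{C_1\mu}{8\rho}\le\frac18. \tag{21}$$

It also gives $\lambda_M>\mu$ and $\tau\lambda_ja_j\ge\tau^2\gamma\lambda_MD\ge\mu D/\rho\ge\mu X^*$. This proves (18). In particular, all the required curvatures are available, and at most three open coordinates share one.

To prove (19), we compare the value $X$ in the next ordinary round with $X^*$.

*Case 1.* No pause occurs. Then $|X|\ge(1-C_1\mu)X^*\ge e^{-2C_1\mu}X^*$.

*Case 2.* The next ordinary round is reached from Step 4. Then $X\ge X^*$.

*Case 3.* Stage $j$ is abandoned. Consider the rounds that follow the last round of this stage with $\xi>\frac34a_j$. None of them uses rule (iii), since rule (ii) would then apply in the next round. In each of them, $\xi$ therefore falls by less than $2\lambda_ja_j$. The total fall exceeds $a_j/4$. By (21), the number $T$ of these rounds satisfies

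$$T\ge\frac1{8\lambda_j}\ge\frac{\rho}{C_1\mu}.$$

By (17) and (20), we have $X\ge\max\{X^*-2D,\ \tau^2\gamma D/2\}$. If $\rho\le1/4$, then $X/X^*\ge1-2\rho\ge e^{-4\rho}$. If $\rho>1/4$, then $X/X^*\ge\tau^2\gamma/8\ge e^{-\Lambda}$. In either event,

$$X\ge e^{-4\Lambda\rho}X^*\ge e^{-4\Lambda C_1\mu T}X^*.$$

The three cases give (19). □

**Lemma 7.** *Every round $b$ of Algorithm 5 is admissible and satisfies*

$$\|\nabla\varphi(z_b)\|+\Delta_b\ge\mu X^*, \tag{22}$$

*where $X^*$ belongs to the latest ordinary round.*

*Proof.* In an ordinary round, $\|\nabla\varphi(z_b)\|=\mu X^*$. The only error is the marker entry, of modulus $\tau\mu X^*$. Both claims follow.

If round $b$ is a pause, put $D'=|X_b-X_{b-1}|$. Then $C_1\mu X^*<D'\le\Delta_b$, and

$$\|\nabla\varphi(z_b)\|\le\mu(X^*+D')+\tau D'\le D'\le\Delta_b.$$

Again both claims follow.

Now consider a round of stage $j$, and put $w=re_*+\lambda_j\xi e_j$. By (17), (18), and (20),

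$$\mu|X|\le2\tau\lambda_j(a_j+|\xi|)$$

and

$$\sum_{l>j}\lambda_l|\xi_l|\le\frac{\tau(1+\gamma)}{1-\tau}\lambda_j(a_j+|\xi|)\le2\tau\lambda_j(a_j+|\xi|).$$

The shifts $\gamma r$ in the definition of the $\xi_l$ form a vector of norm at most $\gamma\sqrt J|r|=\tau|r|$. Hence

$$\|\nabla\varphi(z_b)-w\|\le\tau|r|+4\tau\lambda_j(a_j+|\xi|). \tag{23}$$

*Case 1.* Let $\sigma=1$. Then $\xi\ge a_j/2$, so the right side of (23) is at most $\tau|r|+12\tau\lambda_j\xi\le13\tau\|w\|$. In particular, $\|\nabla\varphi(z_b)\|\ge\frac45\|w\|$. Including the marker entry, (16) gives $\|v_b-w\|\le\tau|r|+3\tau\lambda_j\xi$. Thus

$$\|v_b-\nabla\varphi(z_b)\|\le2\tau|r|+15\tau\lambda_j\xi\le16\tau\|w\|\le\delta\|\nabla\varphi(z_b)\|.$$

Also, $\|\nabla\varphi(z_b)\|\ge\frac25\lambda_ja_j\ge\mu X^*$ by (18).

*Case 2.* Let $\sigma=0$. From (16) and (23),

$$\|v_b-\nabla\varphi(z_b)\|\le2\tau|r|+E,\qquad E=\lambda_j|\xi|+4\tau\lambda_j(a_j+|\xi|).$$

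Since $r$ is an entry of $\nabla\varphi(z_b)$, we have $2\tau|r|\le\delta\|\nabla\varphi(z_b)\|$. Since $\xi_j$ is a linear functional of norm at most $2$, rule (iii) gives

$$\Delta_b\ge\frac{\xi^--\xi}{2}\ge\lambda_ja_j\ge\mu X^*.$$

It remains to show that $E\le\Delta_b$. If $\xi\ge0$, then $\xi\le\frac34a_j$ and $E\le(\frac34+7\tau)\lambda_ja_j\le\Delta_b$. Suppose that $\xi<0$. The preceding round belongs to the same stage and had $\sigma=1$, so $\xi^-\ge a_j/2$. Using $\lambda_j\le1/8$, we obtain

$$E\le2\lambda_j(a_j+|\xi|)\le\frac{a_j+|\xi|}{4}\le\frac{\xi^--\xi}{2}\le\Delta_b.\qquad\square$$

**Theorem 8.** *For every $\eta\in(0,1)$, there is a constant $C_\eta$ with*

$$\ln C_\eta=O\big(\eta^{-2}\ln^2(2/\eta)\big)$$

*and the following property. Let $m\ge1$ and $\kappa\ge C_\eta m^2$. Then there exist*

- *a quadratic $f(x)=\frac12x^TAx$ in dimension $n\le(m+3)(3m+2+\ln\kappa)$, whose extreme eigenvalues are $1/\kappa$ and $1$;*
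- *a unit vector $x_0$ with $Ax_0=x_0/\kappa$;*
- *a rule that determines $\tilde g_k$ from $x_0,\ldots,x_k$;*

*such that every sequence of the form (3) satisfies (4) and (5) for all $k\ge0$.*

*Proof.* Set $C_\eta=144\Lambda C_1/\delta^2$. The estimate of $\ln C_\eta$ follows from (15). Take $\mu=K/\kappa$, so that $C_1\mu\le1/4$. Define $f$ and $x_0$ by (10), with the quadratic $\varphi$ of this section. Its Hessian has at most $2+\ln\kappa$ distinct eigenvalues, and the assertions about the dimension and spectrum of $A$ follow.

Run Algorithm 3 with the strategy of Algorithm 5. By Lemma 7 and Theorem 4, condition (4) always holds. For $k\in I_b$, relations (13), (19), and (22) give

$$\|g_k\|\ge\frac{\mu}{2K}\exp(-4\Lambda C_1\mu b).$$

This includes the case in which a stage never ends. Finally, $\|g_0\|=\mu/K$, and $b\le k/m$ gives $4\Lambda C_1\mu b\le C_\eta mk/\kappa$. □

**Corollary 9.** *Fix $m\ge1$ and $\eta\in(0,1)$, and consider the methods (3) under the errors (4). The constants below depend only on $m$ and $\eta$.*

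*(i) Let $\kappa\ge C_\eta m^2$ and $0<\varepsilon\le1/\kappa$. On functions with condition number $\kappa$, the optimal worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon\|g_0\|$ is $\Theta(\kappa\ln(1/\varepsilon))$.*

*(ii) Let $N\ge m$. On convex functions with $1$-Lipschitz gradient and minimum value $f^*<f(x_0)$, the optimal worst-case value of $\min_{k\le N}\|g_k\|^2/(f(x_0)-f^*)$ is $\Theta(1/N)$.*

*Steepest descent with a constant step size attains both orders.*

*Proof.* By (5), at least $\kappa\ln(1/(2\varepsilon))/(C_\eta m)$ iterations are needed in (i). For (ii), take $\kappa=C_\eta mN$ in Theorem 8. Since $\|g_0\|^2=2(f(x_0)-f^*)/\kappa$, the ratio is at least $1/(2e^2C_\eta mN)$.

For the upper bounds, put $q=(1-\eta)/(1+\eta)$ and $x_{k+1}=x_k-q\tilde g_k/(1+\eta)$. By (4), we have $g_k^T\tilde g_k\ge(1-\eta)\|g_k\|^2$ and $\|\tilde g_k\|\le(1+\eta)\|g_k\|$. This gives the classical estimate

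$$f(x_{k+1})\le f(x_k)-\frac{q^2}{2}\|g_k\|^2.$$

Summation proves (ii). Under strong convexity, the same estimate gives $\|g_k\|^2\le\kappa e^{-q^2k/\kappa}\|g_0\|^2$, which proves (i). □

*Remark 10.* The difficulty of the problem in Theorem 8 comes from forgetting gradients. Suppose instead that $x_{k+1}$ minimizes $f$ on $x_0+\operatorname{span}\{\tilde g_0,\ldots,\tilde g_k\}$. Then $g_k$ is orthogonal to $\tilde g_0,\ldots,\tilde g_{k-1}$, while $g_k^T\tilde g_k>0$ unless $g_k=0$. The supplied vectors are therefore linearly independent, and the minimizer is found within $n$ iterations under any errors (4). For $m=2$, this is $O(\ln\kappa)$ iterations, against order $\kappa$ for every method built from two successive gradients.

## 4. Results for Predetermined Coefficients

The constant in Theorem 8 is very large when $\eta$ is small. For coefficients fixed in advance, the same oracle gives bounds that remain informative when $\eta$ is a small negative power of $N$ or $\kappa$.

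We use the following results of Jeong and Hong [7, Theorems 1.1 and 1.2]. There is an absolute constant $c_0>0$ such that the following statements hold for every $L>0$ and every predetermined list of $T\ge1$ real step sizes for the exact gradient method. Functions in all finite dimensions are allowed.

(A) Some convex function with $L$-Lipschitz gradient, a minimizer $x^*$, and a start $x_0\ne x^*$ give a final objective error of at least $c_0LT^{-p}\|x_0-x^*\|^2$.

(B) Let $\kappa'\ge2$ and $0<\varepsilon<1$. If the list guarantees $\|x_T-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ for all starts and all $L/\kappa'$-strongly convex functions with $L$-Lipschitz gradient, then $T\ge c_0(\kappa')^{1/p}\ln(1/\varepsilon)$.

**Theorem 11.** *There is an absolute constant $c>0$ with the following properties. Let $\eta\in(0,1)$, and let the real coefficients of $N\ge1$ steps of (3) be fixed in advance.*

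*(i) If $N\ge m$, there exist a convex $f$ with $1$-Lipschitz gradient, a minimizer $x^*$, a start $x_0\ne x^*$, and errors (4) such that*

$$f(x_N)-f(x^*)\ge\frac{c\,\eta^3}{m^2}\Big(\frac mN\Big)^{p}\|x_0-x^*\|^2. \tag{24}$$

*(ii) Let $\kappa\ge10^4m^2/\eta^3$ and $0<\varepsilon<1$. If the method guarantees $\|x_N-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ for all functions with condition number $\kappa$, all starts, and all errors (4), then*

$$\Big\lceil\frac Nm\Big\rceil\ge c\Big(\frac{\eta^3\kappa}{m^2}\Big)^{1/p}\ln\frac1\varepsilon. \tag{25}$$

*Proof.* Set $h_{kj}=0$ for $k\ge N$. All the numbers $s_b$ are now known in advance, and $s_b=0$ for $b\ge T=\lceil N/m\rceil$. Let $\varphi$ be any convex function with $L$-Lipschitz gradient, where $L=\delta/2$. We define a strategy in setting (a).

Round $0$ is called *fresh*. In a fresh round $b$, play $v_b=\nabla\varphi(z_{b+1})$. Round $0$ is admissible because $z_1=z_0$. After a fresh round $b$, we distinguish two cases.

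*Case 1.* If $|s_b|\le2$, let round $b+1$ be fresh. It is admissible because

$$\|v_{b+1}-\nabla\varphi(z_{b+1})\|\le L|s_b|\,\|v_b\|\le\delta\|\nabla\varphi(z_{b+1})\|.$$

*Case 2.* If $|s_b|>2$, play $v_{b+1}=v_b$ and $v_{b+2}=0$, and let round $b+3$ be fresh. The left side of (9) vanishes in round $b+1$. It also vanishes in round $b+3$, since $z_{b+4}=z_{b+3}$. Round $b+2$ is admissible because

$$\|\nabla\varphi(z_{b+2})\|\le(1+L|s_b|)\|v_b\|\le|s_b|\,\|v_b\|=\Delta_{b+2}.$$

By Theorem 4, the oracle satisfies (4) for the function (10). Since $t_{b,N}=Ks_b$ for all $b$, the first component of $x_N$ is $z_0-\sum_bs_bv_b$. This is the last iterate of the exact gradient method on $\varphi$ with one step per fresh round. The step size is $s_b$ in Case 1 and $s_b+s_{b+1}$ in Case 2. These step sizes do not depend on $\varphi$, and we pad their list with zeros to length $T$.

Take $\varphi$ and $z_0$ from (A). Since $L/K=\eta^3/(4608m^2)$, and $T\le2N/m$ for $N\ge m$, we obtain (24).

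For (ii), put $\kappa'=L\kappa/K\ge2$. If $\varphi$ is $L/\kappa'$-strongly convex, then (10) is $1/\kappa$-strongly convex. The assumed guarantee therefore passes to the gradient method on $\varphi$, and (B) gives (25). □

## 5. Conclusions

We have determined the optimal worst-case order of methods that combine a fixed number of recent gradients, under adversarial relative errors of any fixed size $\eta\in(0,1)$. It is the order of steepest descent, and the lower bound holds already on convex quadratics. The result covers the direction of Qian and Cui, every other combination of two successive gradients, and every monotone or nonmonotone line search. In particular, the improvements in order obtained from Chebyshev, silver, or adaptive step sizes cannot be kept under such errors.

Our proofs need $\eta>0$, and they do not settle the complexity of (3) with exact gradients on general convex functions. Since $C_\eta$ is very large, Theorem 8 concerns the order in $\kappa$ and makes no prediction about rounding errors in ordinary computations. We do not claim that the dependence on $m$ or $\eta$ in Theorems 8 and 11 is optimal.

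## References

[1] M.-L. Zhang, Y.-H. Xiao, and D. Zhou, "A simple sufficient descent method for unconstrained optimization," *Mathematical Problems in Engineering*, vol. 2010, Article ID 684705, 2010.

[2] W. Qian and H. Cui, "A new method with sufficient descent property for unconstrained optimization," *Abstract and Applied Analysis*, vol. 2014, Article ID 940120, 2014.

[3] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[4] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics*, vol. 32, pp. 243–255, 1953.

[5] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization," *Mathematical Programming*, vol. 213, pp. 1105–1118, 2025.

[6] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

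[7] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[8] M. Divilkovskiy, "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130, 2026.

[9] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[10] E. de Klerk, F. Glineur, and A. B. Taylor, "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions," *Optimization Letters*, vol. 11, pp. 1185–1199, 2017.

[11] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny, "Accelerated gradient methods with absolute and relative noise in the gradient," *Optimization Methods and Software*, vol. 38, 2023.

[12] P. Vernimmen and F. Glineur, "Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization," preprint, 2025.

[13] A. V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM Journal on Matrix Analysis and Applications*, vol. 29, pp. 1267–1280, 2007.

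[14] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[15] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.
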